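# Combinatorial optimization with one quadratic term at a time: How much do the cutting planes gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchheim and Klein strengthen the standard linearization of a binary quadratic program by adding, for each product separately, all inequalities valid in the presence of that product alone. We determine how much this can gain when the polytope of the linear problem is already described exactly. For every 0/1 polytope, the largest possible total tightening of the products containing a given variable lies between $k/2$ and $5k/4$. Here $k$ is the largest number of other variables that change together with it along an edge of the polytope. For spanning trees, forests and all matroids the total is at most $1$, and this constant is best possible. Consequently, the quadratic subtour elimination constraints raise the LP-bound by at most the maximum weight of a fractional matching among the negative terms. We also show that, under the Strong Exponential Time Hypothesis, separating these constraints for all products in a graph with $m$ edges takes time $m^{3-o(1)}$ in the worst case.

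*Keywords:* Quadratic spanning tree polytope; Binary quadratic programming; Strength of cutting planes; Matroids

## 1. Introduction

A quadratic objective function over binary variables is usually handled by replacing each product with a new variable. The linear constraints that link this variable to its two factors ignore the combinatorial structure of the problem. Buchheim and Klein [3] proposed to describe the convex hull of the feasible solutions together with one product, and to use the resulting inequalities for every product in turn. For spanning trees and forests, the new inequalities are the *quadratic subtour elimination constraints*. Their completeness for one product was shown in [3] and, for trees, by Fischer and Fischer [5].

The approach has since been extended to certain families of monomials over matroids [6,7] and applied to matchings [9,10,16]. These works identify facets and complete descriptions. The benefit for an objective function with many products has been assessed by experiments, and it varies widely. In [3, Table 2], the root gap for forests drops from 4.55% to 1.34% on one class of sparse graphs, but only from 123.55% to 118.88% on a denser class.

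In this paper, we ask how much the method can gain at all. We compare it with the standard linearization over the exact polytope of the linear problem. At a fixed point $x$, the standard linearization confines each product variable to an interval, and the new inequalities shorten this interval. We call the length removed the *gain* of the product. A single gain can be $1/2$, so the $m-1$ products containing a given variable might be expected to gain $\Theta(m)$ in total.

We show that the true answer is determined by the edges of the polytope. Suppose that at most $k$ other variables change along any edge on which $x_e$ changes, and that $k$ is attained. Then the largest total gain of the products containing $x_e$ lies between $k/2$ and $5k/4$ (Theorem 3.1). This holds for every 0/1 polytope and also with weights. The proof does not require a description of the polytopes with one product.

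For trees, forests and all matroids, we obtain the best possible constant: the gains at each variable sum to at most $1$ (Theorem 4.1). The improvement of the LP-bound is therefore at most the weight of a fractional matching among the negative terms. For the forest instances of [3, Table 2] with fixed density and $n$ vertices, the fraction of the gap that is closed is $O(1/n)$. A related bound holds for single monomials of higher degree. In contrast, two products considered together can gain $\Theta(m^2)$. Finally, we show that computing one maximum flow per product, as in [3], is essentially optimal for exact separation unless the Strong Exponential Time Hypothesis (SETH) fails.

We are not aware of earlier bounds on these gains. Worst-case comparisons of classes of inequalities were made by Goemans [8] for the traveling salesman problem. The gap of the standard linearization without side constraints was analyzed by Luedtke et al. [12] and Boland et al. [2]. Sotirov and Verchère [15] compare other relaxations of the quadratic spanning tree problem. A link between short edges and small row sums of correlation matrices appears in work on sampling [1]. That work concerns the correlations of a given distribution, whereas each of our gains refers to its own extremal distribution. Finding adjacent solutions at a breakpoint of a parametric objective function is a familiar device, see Ravi and Goemans [13]. Our hardness proof adapts the all-pairs flow construction of Krauthgamer and Trabelsi [11].

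Section 2 defines the relaxations and the gains. Section 3 treats arbitrary 0/1 polytopes, and Section 4 treats trees and forests. Separation is the subject of Section 5, and Section 6 lists open questions.

## 2. Preliminaries

Let $E$ be a set of $m$ elements, let $\emptyset\ne X\subseteq\{0,1\}^E$, and put $P:=\operatorname{conv}X$. We consider the problem

$$
OPT:=\min_{x\in X}\ \sum_{e\in E}c_ex_e+\sum_{\{e,f\}}q_{ef}x_ex_f ,
$$

where the second sum runs over unordered pairs of distinct elements. The *standard linearization* replaces $x_ex_f$ by $y_{ef}$ and requires $x\in P$ and

$$
\max\{0,x_e+x_f-1\}\le y_{ef}\le\min\{x_e,x_f\}. \tag{1}
$$

We denote its optimal value by $L_0$. The *one-term closure* requires, for every pair, that $(x,y_{ef})\in\operatorname{conv}\{(z,z_ez_f)\mid z\in X\}$. We denote its optimal value by $L_1$, so that $L_0\le L_1\le OPT$.

A *representation* of $x\in P$ is a random vector $Z$ with values in $X$ and mean $x$. Let $\underline y_{ef}(x)$ and $\overline y_{ef}(x)$ be the minimum and maximum of $\mathbb E[Z_eZ_f]$ over all representations of $x$. The one-term closure replaces (1) by $\underline y_{ef}(x)\le y_{ef}\le\overline y_{ef}(x)$. The *upper* and *lower gains* are the nonnegative numbers

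$$
\gamma^+_{ef}(x):=\min\{x_e,x_f\}-\overline y_{ef}(x),\qquad
\gamma^-_{ef}(x):=\underline y_{ef}(x)-\max\{0,x_e+x_f-1\}.
$$

They give the exact worst-case improvement of the bound.

**Lemma 2.1.** *For fixed $q$,*

$$
\max_{c\in\mathbb R^E}\,(L_1-L_0)=\max_{x\in P}\Big(\sum_{q_{ef}<0}|q_{ef}|\,\gamma^+_{ef}(x)+\sum_{q_{ef}>0}q_{ef}\,\gamma^-_{ef}(x)\Big).
$$

**Proof.** Let $\varphi_0(x)$ and $\varphi_1(x)$ be the minimum of $\sum q_{ef}y_{ef}$ for fixed $x$ in the two relaxations. The expression in parentheses is $\varphi_1(x)-\varphi_0(x)$. Evaluating $\varphi_1$ at a minimizer of $c^\top x+\varphi_0(x)$ proves "$\le$".

The function $\varphi_1$ is convex and polyhedral, so it has a subgradient at every $x^*\in P$. Hence $x^*$ minimizes $c^\top x+\varphi_1(x)$ for some $c$. For this $c$, we have $L_1-L_0\ge\varphi_1(x^*)-\varphi_0(x^*)$. □

Our main application is the set of forests or spanning trees of a simple graph $G=(V,E)$ with $n$ vertices. For $\emptyset\neq S\subseteq V$, write

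$$
\tau(S):=|S|-1-\sum_{e\in E(G[S])}x_e
$$

for the slack of the subtour elimination constraint. The quadratic subtour elimination constraints are

$$
y_{uv,vw}\le\tau(S)\qquad\text{for } u,w\in S,\ v\notin S, \tag{2}
$$

$$
y_{ef}\le\tau(S_1)+\tau(S_2)\qquad\text{for disjoint } S_1,S_2 \text{ joined by both } e \text{ and } f, \tag{3}
$$

where $e$ and $f$ are non-adjacent in (3). By [3, Theorems 3.6 and 3.7, Corollary 4.5], adding (2) and (3) to the standard linearization yields the one-term closure. Our proofs use only the validity of these constraints.

## 3. Gains for general binary problems

Fix $e\in E$ and put $X^i:=\{z\in X\mid z_e=i\}$ for $i=0,1$. An *$e$-step* is a pair $(a,b)\in X^1\times X^0$ of adjacent vertices of $P$. For weights $\omega_f\ge0$, $f\ne e$, define

$$
\kappa_e(\omega):=\max\Big\{\sum_{f\ne e}\omega_f\,|a_f-b_f|\ \Big|\ (a,b)\text{ is an $e$-step}\Big\}.
$$

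If there is no $e$-step, then $x_e$ is constant on $P$ and we set $\kappa_e(\omega):=0$.

**Theorem 3.1.** (a) *For every 0/1 polytope $P$, every $e$ and every $\omega\ge0$,*

$$
\tfrac12\,\kappa_e(\omega)\ \le\ \max_{x\in P}\ \sum_{f\ne e}\omega_f\big(\gamma^+_{ef}(x)+\gamma^-_{ef}(x)\big)\ \le\ \tfrac54\,\kappa_e(\omega).
$$

(b) *Assume that $a_f\le b_f$ for all $e$-steps $(a,b)$ and all $f$ with $\omega_f>0$. Then $\gamma^-_{ef}$ vanishes on $P$ for these $f$, and the factor $5/4$ can be replaced by $1$.*

The difficulty is that each gain is certified by a different inequality. Our first lemma turns any valid inequality of the relevant form into a single $e$-step. We will apply it to sums of certificates.

**Lemma 3.2.** *Let $\ell$ and $\sigma$ be affine functions with $\sigma(z)\ge z_e\,\ell(z)$ for all $z\in X$. For all $a\in X^1$ and $b\in X^0$, there is an $e$-step $(a',b')$ with*

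$$
\ell(b)-\sigma(a)-\sigma(b)\le\ell(b')-\ell(a').
$$

**Proof.** For $t\in[0,1]$ and $i=0,1$, put

$$
h_i(t):=\max\{t\,\ell(z)-\sigma(z)\mid z\in X^i\}.
$$

The assumption gives $h_0(0)\le0$ and $h_1(1)\le0$. Moreover, $h_0(1)\ge\ell(b)-\sigma(b)$ and $h_1(0)\ge-\sigma(a)$. Therefore

$$
(h_0-h_1)(1)-(h_0-h_1)(0)\ge\ell(b)-\sigma(a)-\sigma(b).
$$

Both functions are continuous and piecewise linear. So there is $t\in(0,1)$ at which both are differentiable and

$$
h_0'(t)-h_1'(t)\ge\ell(b)-\sigma(a)-\sigma(b).
$$

Every $z\in X^i$ attaining $h_i(t)$ satisfies $\ell(z)=h_i'(t)$.

Now maximize $t\,\ell(z)-\sigma(z)+(h_0(t)-h_1(t))\,z_e$ over $P$. The vertices of the optimal face are the points of $X^0$ attaining $h_0(t)$ and the points of $X^1$ attaining $h_1(t)$. Since the graph of this face is connected, it contains an $e$-step $(a',b')$. This step satisfies $\ell(b')-\ell(a')=h_0'(t)-h_1'(t)$. □

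Next, fix $x\in P$ with $\lambda:=x_e\in(0,1)$. A *literal* of $f\neq e$ is one of the functions $\ell(z)=z_f$ and $\ell(z)=1-z_f$. By linear programming duality, there is an affine function $\sigma_\ell$ such that

$$
\sigma_\ell(z)\ge z_e\,\ell(z)\ \text{ for all } z\in X,\qquad \sigma_\ell(x)=\max_Z\mathbb E[Z_e\,\ell(Z)],
$$

where $Z$ ranges over the representations of $x$. The number

$$
\gamma(\ell):=\min\{\lambda,\ell(x)\}-\sigma_\ell(x)
$$

equals $\gamma^+_{ef}(x)$ for the first literal and $\gamma^-_{ef}(x)$ for the second. For $a\in X^1$ and $b\in X^0$, put

$$
\rho_\ell(a,b):=\max\{0,\ \ell(b)-\sigma_\ell(a)-\sigma_\ell(b)\}.
$$

The second lemma bounds the gain by an average of this quantity.

**Lemma 3.3.** *Let $A\in X^1$ and $B\in X^0$ be independent random vectors with $\lambda\,\mathbb EA+(1-\lambda)\,\mathbb EB=x$. For a literal $\ell$, put $\alpha:=\Pr[\ell(A)=0]$ and $\beta:=\Pr[\ell(B)=1]$. Then*

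$$
(\alpha+\beta)\,\gamma(\ell)\le\mathbb E\,\rho_\ell(A,B)\qquad\text{and}\qquad\gamma(\ell)\le\tfrac14(\alpha+\beta).
$$

**Proof.** We may assume $\gamma(\ell)>0$. Let $s(z):=\sigma_\ell(z)-z_e\ell(z)$, which is nonnegative on $X$. Since $\ell$ and $\sigma_\ell$ are affine,

$$
\ell(x)=\lambda(1-\alpha)+(1-\lambda)\beta,\qquad
\sigma_\ell(x)=\lambda(1-\alpha)+\lambda\,\mathbb Es(A)+(1-\lambda)\,\mathbb Es(B).
$$

With $\mu:=\min\{\lambda\alpha,(1-\lambda)\beta\}$, this yields

$$
\gamma(\ell)=\mu-\lambda\,\mathbb Es(A)-(1-\lambda)\,\mathbb Es(B). \tag{4}
$$

In particular, $\mu,\alpha,\beta>0$. The second claim follows from

$$
\gamma(\ell)\le\mu\le(1-\lambda)\cdot\lambda\alpha+\lambda\cdot(1-\lambda)\beta\le\tfrac14(\alpha+\beta).
$$

If $\ell(A)=0$ and $\ell(B)=1$, then $\rho_\ell(A,B)\ge1-s(A)-s(B)$. Using independence, $s\ge0$ and (4), we obtain

$$
\begin{aligned}
\mathbb E\,\rho_\ell(A,B)&\ge\alpha\beta-\beta\,\mathbb Es(A)-\alpha\,\mathbb Es(B)\\
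&=\alpha\beta\Big(1-\frac{\lambda\,\mathbb Es(A)}{\lambda\alpha}-\frac{(1-\lambda)\,\mathbb Es(B)}{(1-\lambda)\beta}\Big)\ \ge\ \frac{\alpha\beta}{\mu}\,\gamma(\ell).
\end{aligned}
$$

Finally, $\mu(\alpha+\beta)\le(1-\lambda)\beta\alpha+\lambda\alpha\beta=\alpha\beta$, which proves the first claim. □

**Proof of Theorem 3.1.** Write $\kappa:=\kappa_e(\omega)$.

For the lower bound, let $x$ be the midpoint of an $e$-step $(a,b)$ attaining $\kappa$. As $x$ lies on an edge of $P$, it has only one representation. For each $f\neq e$ with $a_f\ne b_f$, the interval $[0,1/2]$ given by (1) thus shrinks to a point, so that $\gamma^+_{ef}(x)+\gamma^-_{ef}(x)=1/2$.

For the upper bounds, let $x\in P$. If $x_e\in\{0,1\}$, all gains at $e$ vanish. So let $\lambda=x_e\in(0,1)$, and give both literals of $f$ the weight $\omega_\ell:=\omega_f$. We first claim that

$$
\sum_\ell\omega_\ell\,\rho_\ell(a,b)\le\kappa\qquad\text{for all }a\in X^1,\ b\in X^0. \tag{5}
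$$

Let $\Lambda$ be the set of literals with $\rho_\ell(a,b)>0$. Since $\sigma_\ell(a)\ge\ell(a)$ and $\sigma_\ell(b)\ge0$, each of them has $\ell(a)=0$ and $\ell(b)=1$. Hence $\Lambda$ contains at most one literal of each $f$. Apply Lemma 3.2 to $\sum_{\ell\in\Lambda}\omega_\ell\ell$ and $\sum_{\ell\in\Lambda}\omega_\ell\sigma_\ell$. It gives an $e$-step $(a',b')$ such that the left hand side of (5) is at most

$$
\sum_{\ell\in\Lambda}\omega_\ell\big(\ell(b')-\ell(a')\big)\le\kappa .
$$

We now choose $A$ and $B$. The hyperplane $\{z_e=\lambda\}$ contains no vertex of $P$. Therefore each vertex of its intersection with $P$ has the form $\lambda a+(1-\lambda)b$ for an $e$-step $(a,b)$. So there is a random $e$-step $(A^\circ,B^\circ)$ with

$$
x=\lambda\,\mathbb EA^\circ+(1-\lambda)\,\mathbb EB^\circ .
$$

The numbers $d_f:=\mathbb E[B^\circ_f-A^\circ_f]$ satisfy

$$
\sum_{f\ne e}\omega_f|d_f|\le\kappa. \tag{6}
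$$

Let $A$ and $B$ be *independent* random vectors distributed as $A^\circ$ and $B^\circ$, respectively. In Lemma 3.3, we then have $\alpha+\beta=1+d_f$ for the literal $z_f$ and $\alpha+\beta=1-d_f$ for the literal $1-z_f$. Taking expectations in (5) gives

$$
\sum_{f\ne e}\omega_f\big((1+d_f)\gamma^+_{ef}+(1-d_f)\gamma^-_{ef}\big)\le\kappa. \tag{7}
$$

By the second inequality of Lemma 3.3, we have $\gamma^-_{ef}\le1/4$ if $d_f>0$, and $\gamma^+_{ef}\le1/4$ if $d_f<0$. In either case,

$$
d_f(\gamma^-_{ef}-\gamma^+_{ef})\le|d_f|/4 .
$$

Multiply this inequality by $\omega_f$, sum over $f$, add (7), and use (6). This proves (a).

For (b), let $\omega_f>0$ and $\ell(z)=1-z_f$. Every $e$-step $(a',b')$ has $\ell(b')\le\ell(a')$, so Lemma 3.2 shows that $\rho_\ell$ is identically zero. Lemma 3.3 now gives $(1-d_f)\gamma^-_{ef}\le0$ and $\gamma^-_{ef}\le(1-d_f)/4$, whence $\gamma^-_{ef}=0$. The assumption also implies $d_f\ge0$. Thus (7) yields $\sum_f\omega_f\gamma^+_{ef}\le\kappa$. □

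**Corollary 3.4.** *If adjacent vertices of $P$ differ in at most $k+1$ coordinates, then*

$$
L_1-L_0\le\tfrac58\,k\,m\,\max|q_{ef}| .
$$

**Proof.** Sum Theorem 3.1(a) with unit weights over all $e$. Each pair is counted twice, and Lemma 2.1 applies. □

Conversely, long edges allow large gains. For perfect matchings in $K_{n,n}$, $n\ge2$, adjacent vertices differ by an alternating cycle, which can have length $2n$. The largest total gain at one variable is therefore $\Theta(n)$.

## 4. Gains for spanning trees and forests

Throughout this section, $X$ consists of the independent sets or of the bases of a matroid on $E$. Forests and spanning trees are the graphic case.

**Theorem 4.1.** *For every $x\in P$ and $e\in E$, all lower gains vanish and*

$$
\sum_{f\ne e}\gamma^+_{ef}(x)\le1 .
$$

**Proof.** Adjacent vertices of the independent set polytope differ by adding or deleting one element, or by exchanging one element for another [14, Chapter 40]. The base polytope is one of its faces. Hence, in an $e$-step $(a,b)$, the set $b$ arises from $a$ by deleting $e$ and adding at most one element. Apply Theorem 3.1(b) with unit weights. □

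The vanishing of the lower gains corresponds to [3, Proposition 3.5], according to which a single nonnegative term needs no new inequalities. The bound on the upper gains says that they form a fractional matching on the ground set $E$.

In particular, suppose that $(x,y)$ is feasible for the standard linearization of the forest or tree problem, and let $\delta>0$. Each edge then belongs to at most $1/\delta$ products for which (2) or (3) is violated by at least $\delta$.

For nonnegative weights $p_{ef}$ on the pairs, let

$$
\nu^*(p):=\max\Big\{\sum_{\{e,f\}}p_{ef}\,g_{ef}\ \Big|\ g\ge0,\ \sum_{f\ne e}g_{ef}\le1\text{ for all }e\Big\}\ \le\ \frac12\sum_{e}\max_{f\neq e} p_{ef}
$$

be the maximum weight of a fractional matching. For trees, the experiments in [3] also use the equation

$$
\sum_{\{e,f\}}y_{ef}=\binom{n-1}{2}, \tag{8}
$$

which makes the signs of the coefficients irrelevant. Our bound extends to this setting.

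**Corollary 4.2.** (a) *For all $c$ and $q$, we have $L_1-L_0\le\nu^*(q^-)$, where $q^-_{ef}:=\max\{0,-q_{ef}\}$.*

(b) *For spanning trees, add (8) to both relaxations. Their optimal values then differ by at most*

$$
\nu^*(q_{\max}-q)\le\tfrac m2\,(q_{\max}-q_{\min}),
$$

*where $q_{\max}$ and $q_{\min}$ are the largest and the smallest coefficient over all pairs.*

**Proof.** Part (a) follows from Lemma 2.1 and Theorem 4.1.

For (b), let $(x,y)$ be optimal for the standard linearization with (8), and put $y'_{ef}:=\min\{y_{ef},\overline y_{ef}(x)\}$. Then $0\le y-y'\le\gamma^+(x)$. As the lower gains vanish, $(x,y')$ lies in the one-term closure.

Every representation $Z$ of $x$ has $\sum\mathbb E[Z_eZ_f]=\binom{n-1}2$, so $\sum\overline y_{ef}(x)\ge\binom{n-1}2$. We can therefore raise $y'$ to a vector $y''\le\overline y(x)$ satisfying (8). The total amount added equals the total amount removed. Thus the objective value increases by at most $\sum(q_{\max}-q_{ef})(y_{ef}-y'_{ef})$, and Theorem 4.1 applies. □

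The next example shows that the constant in Theorem 4.1 and Corollary 4.2(a) cannot be improved.

**Example 4.3.** Consider the spanning trees of a cycle with $m$ edges, and let $x_e=1-1/m$ for all $e$. Every tree omits exactly one edge, so $\overline y_{ef}(x)=1-2/m$. All upper gains equal $1/m$, and their sum at each edge is $1-1/m$.

The bound is also asymptotically attained in complete graphs, even by products of adjacent edges alone. Let $V=\{1,\dots,n\}$, and join each vertex $v>1$ to a uniformly chosen smaller vertex. The mean of this random tree is given by $x_{uv}=1/(v-1)$ for $u<v$. Since $\tau(\{1,\dots,v-1\})=0$, constraint (2) forces $y_{uv,vw}=0$ for $u<w<v$. These products have total gain

$$
\sum_{v=2}^n\binom{v-1}2\frac1{v-1}=\frac{m-n+1}2 .
$$

By Lemma 2.1, coefficient $-1$ on these products and a suitable $c$ give $L_1-L_0\ge(m-n+1)/2$. The upper bound is $m/2$.

We now compare the improvement with the gap of the standard linearization when all products have negative coefficients. Equation (8) is not used here.

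**Corollary 4.4.** (a) *Let $G$ be connected with $m>r:=n-1$, and assume that the vector with all entries $r/m$ lies in the spanning tree polytope. Let $c=0$ and $q_{ef}=-1$ for all pairs. Then, for forests and for trees,*

$$
\frac{L_1-L_0}{OPT-L_0}\le\frac1{n-1}+\frac1{m-n+1}.
$$

(b) *Fix $\theta>0$ and $Q\ge1$. For the forest problem on simple graphs with $m\ge\theta n^2$, with $|c_e|\le Q$ for all edges and $-Q\le q_{ef}\le-1$ for all pairs,*

$$
\frac{L_1-L_0}{OPT-L_0}=O(1/n)\qquad\text{as }n\to\infty .
$$

**Proof.** (a) We have $OPT=-\binom r2$. Setting all variables to $r/m$ shows $L_0\le-r(m-1)/2$, so $OPT-L_0\ge r(m-r)/2$. Corollary 4.2(a) gives $L_1-L_0\le m/2$. The quotient is at most $m/(r(m-r))=1/r+1/(m-r)$.

(b) Setting all variables to $2/n$ is feasible, because $\binom{|S|}2\cdot\frac2n\le|S|-1$. Hence $L_0\le(2Qm-m(m-1))/n$. As $OPT\ge-Qn^2$, the gap is $\Omega(n^3)$. On the other hand, $L_1-L_0\le Qm/2=O(n^2)$. □

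Part (b) covers every instance that the generator behind [3, Table 2] can produce at a fixed density. In the setting of part (a), a large graph allows a constant fraction of the gap to be closed only if its number of edges exceeds that of a tree by a bounded amount. This agrees with the dependence on sparsity observed in [3].

The limitation is specific to using one product at a time.

**Example 4.5.** Let $G$ be a chain of $k\ge2$ triangles, consecutive ones sharing a vertex. Consider spanning trees with $c=0$ and $q\equiv-1$. By Corollary 4.4(a) and its proof, the gap of the standard linearization is at least $k^2$. The one-term closure closes at most the fraction $3/(2k)$ of it.

Write $\hat x_e:=1-x_e$ and $\hat y_{ef}:=1-x_e-x_f+y_{ef}$. On the tree polytope, $\sum y_{ef}$ and $\sum\hat y_{ef}$ differ by a constant. Every tree omits one edge of each triangle, so it has $\sum\hat y_{ef}=\binom k2$. For $f,g$ in one triangle and $e$ in another, the constraints

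$$
\hat y_{fg}=0,\qquad\hat y_{ef}+\hat y_{eg}\le\hat x_e
$$

are valid and involve at most two products each. Adding the three inequalities for an edge $e$ and another triangle $\Delta$ gives $\sum_{f\in\Delta}\hat y_{ef}\le\frac32\hat x_e$. Summing over $e$ and $\Delta$ gives $\sum\hat y_{ef}\le\frac34k(k-1)$.

The remaining gap is thus at most $k(k-1)/4$. So two products at a time close more than three quarters of the gap, and improve the bound by $\Theta(m^2)$.

Raising the degree of a single monomial does not have this effect on the upper gains. For $\emptyset\neq K\subseteq E$, let $\overline y_K(x)$ be the largest value of $\mathbb E\prod_{e\in K}Z_e$ over all representations of $x$, and put

$$
\gamma^+_K(x):=\min_{e\in K}x_e-\overline y_K(x).
$$

**Theorem 4.6.** *For all $x\in P$ and $\emptyset\neq K\subseteq E$,*

$$
\sum_{f\notin K}\Big(\min\{\overline y_K(x),x_f\}-\overline y_{K\cup\{f\}}(x)\Big)\le|K| . \tag{9}
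$$

*Consequently, for $1\le d\le m$, the average of $\gamma^+_K(x)$ over all sets $K$ of size $d$ is at most $\binom d2/(m-d+1)$.*

**Proof.** A point of the base polytope can only be represented by bases, so it suffices to treat independent sets. If $K$ is dependent, all summands in (9) vanish. Otherwise, add a coordinate $*$ and let

$$
X':=\{(z,0)\mid z\in X\}\cup\{(z,1)\mid z\in X,\ K\subseteq z\},
$$

where we identify sets with their incidence vectors.

Let $((a,1),(b,0))$ be a $*$-step of $\operatorname{conv}X'$. For some weight vector $p$, the set $b$ is the unique heaviest independent set, and $a$ is the unique heaviest one containing $K$. After a small perturbation, the entries of $p$ are distinct and nonzero.

By the greedy algorithm, $f\in b$ if and only if $p_f>0$ and $f$ is not spanned by the heavier elements. Likewise, an element $f\notin K$ lies in $a$ if and only if $p_f>0$ and $f$ is not spanned by the heavier elements together with $K$. Thus $a\setminus K\subseteq b$. Furthermore, $a$ spans all elements of positive weight, so $|b|\le|a|$. Hence $|b\setminus a|\le|a\setminus b|\le|K|$.

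Apply Theorem 3.1(b) to $X'$ and the element $*$, with weight $1$ on $E\setminus K$ and weight $0$ on $K$. At the point $x':=(x,\overline y_K(x))\in\operatorname{conv}X'$, it gives

$$
\sum_{f\notin K}\gamma^+_{*f}(x')\le|K| .
$$

Every representation of $x'$ induces one of $x$, so $\overline y_{K\cup\{f\}}(x)\ge\overline y_{*f}(x')$. This proves (9).

Finally, $\gamma^+_{K\cup\{f\}}$ is at most $\gamma^+_K$ plus the summand of $f$ in (9). The average for sets of size $j+1$ therefore exceeds the average for size $j$ by at most $j/(m-j)$. The average for size $1$ is zero, and summing over $j<d$ completes the proof. □

## 5. Separation for all products

The routine of [3] separates (2) with one maximum flow computation per product. Assume that the entries of $(x,y)$ have a common denominator that is polynomially bounded in $m$. With the flow algorithm of [4], all products can then be handled in time $m^{3+o(1)}$.

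Theorem 4.1 shows that few products can be strongly violated. One might therefore hope for a faster exact routine that shares work between products. We show that this is unlikely.

We use the following consequence of SETH, due to Williams [17]; see also [11, Section 1.2]. Let $\mathcal A,\mathcal B,\mathcal C$ be families of $N$ nonempty subsets of $I=\{1,\dots,d\}$, where $d$ is polylogarithmic in $N$. For no $\eta>0$ can one decide in time $O(N^{3-\eta})$ whether there are $A\in\mathcal A$, $B\in\mathcal B$ and $C\in\mathcal C$ with $A\cap B\cap C=\emptyset$.

**Theorem 5.1.** *Assume SETH and let $\eta>0$. No algorithm decides in time $O(m^{3-\eta})$ whether a given feasible point of the standard linearization of the spanning tree problem violates a constraint (2). This holds even for points with a polynomially bounded common denominator.*

**Proof.** Put $\lambda:=1/(2N)$ and $\varepsilon:=1/(4N^2d)$. We construct a digraph whose vertices are a root $v$, a hub $h$, and the members of $\mathcal A$, $\mathcal B$, $\mathcal C$ and $I$, taken as disjoint sets. It has three kinds of arcs.

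1. For each $T\in\mathcal A\cup\mathcal B$, there are arcs $(v,T)$ and $(T,h)$ of capacity $\lambda$.
2. The *network arcs* are:
   - $(v,C)$ of capacity $\varepsilon(|C|-1)$, for $C\in\mathcal C$;
   - $(C,i)$ of capacity $\varepsilon$, for $i\in C$;
   - $(i,T)$ of capacity $\varepsilon N$, for $T\in\mathcal A\cup\mathcal B$ and $i\notin T$.
3. Each vertex other than $v$ and $h$ receives an arc from $h$ that brings its total incoming capacity to $1$. This is possible since $\lambda+\varepsilon Nd\le1$.

The hub also has incoming capacity $2N\lambda=1$. Let $G$ be the underlying simple graph, which has $m=O(Nd)$ edges. Let $x_e$ be the total capacity of the arcs corresponding to $e$.

We first show that $x$ lies in the spanning tree polytope. Every vertex except $v$ has incoming capacity $1$, and $v$ has none. Therefore $\sum_ex_e=|V|-1$, and $\tau(S)\ge0$ whenever $v\in S$. For nonempty $S$ with $v\notin S$, the capacity entering $S$ equals $\tau(S)+1$. We distinguish two cases.

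*Case I: $h\in S$.* For each $T$, exactly one of the arcs $(v,T)$ and $(T,h)$ enters $S$. These arcs contribute $1$ in total. Hence $\tau(S)$ equals the capacity of the network arcs entering $S$, and is nonnegative.

*Case II: $h\notin S$.* The digraph without $h$ is acyclic. So some vertex of $S$ receives all its incoming capacity from outside $S$, and $\tau(S)\ge0$. If $S$ contains some $A\in\mathcal A$ and some $B\in\mathcal B$, then each of them receives at least $1-\varepsilon Nd\ge3/4$ from $v$ and $h$. In that case $\tau(S)\ge1/2$.

Now fix $A\in\mathcal A$ and $B\in\mathcal B$, and put

$$
J:=I\setminus(A\cap B),\qquad M_{AB}:=\sum_{C\in\mathcal C}|C\cap J| .
$$

In Case I, the minimum of $\tau(S)$ subject to $A,B\in S$ equals the value of a maximum flow from $v$ to $\{A,B\}$ along network arcs. Such a flow can use only the vertices $i\in J$. Each of these receives at most $\varepsilon N$ and can forward all of it. The flow value is therefore

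$$
\varepsilon\sum_{C\in\mathcal C}\min\{|C|-1,\ |C\cap J|\}
=\varepsilon M_{AB}-\varepsilon\,\big|\{C\in\mathcal C\mid A\cap B\cap C=\emptyset\}\big| . \tag{10}
$$

Set $y_{Av,vB}:=\varepsilon M_{AB}$. This value is at most $1/(4N)$, so it satisfies (1) and is smaller than $1/2$. By (10) and Case II, it violates a constraint (2) if and only if $A\cap B\cap C=\emptyset$ for some $C\in\mathcal C$.

For all other pairs, set $y_{ef}:=\max\{0,x_e+x_f-1\}$. This value is at most $\overline y_{ef}(x)$, so it violates neither (2) nor (3).

All entries of $(x,y)$ are multiples of $\varepsilon$. After counting for each $i\in I$ the sets $C$ containing it, we can compute each $M_{AB}$ with $O(d)$ operations. The whole instance is thus built in time $N^2\operatorname{polylog}N$. We may assume $\eta<1$. An algorithm as in the statement would then solve the set problem in time $N^{3-\eta}\operatorname{polylog}N$, contradicting SETH. □

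The constructed point lies in the forest polytope as well, so the theorem also holds for forests. The violations in the reduction can be as small as $\varepsilon$, and the theorem makes no claim about finding violations of constant size.

## 6. Conclusion

For every 0/1 polytope, we have determined the worst-case gain of the one-term approach at each variable up to a factor of $5/2$. The answer depends only on the edges of the polytope. For spanning trees and forests, the gains form a fractional matching, and exact separation for all products requires essentially cubic time under SETH. Example 4.5 suggests pairs of products with a common factor as a natural source of stronger inequalities.

Several questions remain open. We do not know whether the factor $5/4$ in Theorem 3.1 can be replaced by $1$ for all polytopes. For matroids, it would be interesting to know whether the gains also satisfy the odd set inequalities, so that ordinary matchings could replace fractional ones in Corollary 4.2. Finally, the sparsity of large violations may allow faster approximate separation.
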